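\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\en}[1]{\|#1\|_{\mathrm{e}}}

\title{Control with Remote and Local Controllers over Acknowledged Stationary Channels of Arbitrary and Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic control of a known plant by remote and local controllers whose links drop or delay packets. The channel process is independent of the plant noise and is observed by all controllers. Local states are measured exactly, local noises are independent, and a nestedness condition holds, as it does in the usual remote--local model. The finite horizon problem is solved for every channel law. For every stationary law, under detectability and with positive definite input weight and covariances, we show that mean-square stabilizability, mean-square boundedness under noise, finiteness of the average cost and solvability of a Riccati equation are all equivalent to the convergence of one explicit series. We then construct a single strategy, independent of the law, whose closed loop converges in mean square to the optimal one on every stationary channel for which the series converges. No independence, Markov, mixing or ergodicity property of the channel is assumed.
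\end{abstract}

\section{Introduction}
In a networked control system (NCS), measurements travel over links that may lose or delay them. With one controller the consequences are well understood. There is a critical loss probability \cite{Sin}, and when only the sensor link is lossy, the ordinary regulator gain remains optimal for any loss pattern \cite{GHM}.

Ouyang, Asghari and Nayyar \cite{OAN16} introduced a model with two controllers. A local controller measures the state and reports it to a remote controller over an acknowledged lossy link, and both act on the plant. Liang and Xu \cite[Theorem 2]{LX} proved that the noise-free plant is mean-square stabilizable exactly when two algebraic Riccati equations have suitable solutions, and they obtained the optimal controllers from these solutions. Several local controllers were treated in \cite{AON19,AM}. The strongest infinite horizon result that we know for this model is \cite{OAN21}, which finds the loss probabilities at which the optimal average cost becomes infinite. Switched plants, multiplicative noise and noisy measurements are considered in \cite{AON18,QXZ,LZX}. Throughout this line of work, the losses are independent and identically distributed (i.i.d.) with known probability.

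This assumption matters more than it does with one controller, because the best local gain depends on how long the current outage is likely to last. In Section 4, the controllers of \cite{LX,OAN21}, designed with the correct loss rate, give an unbounded state variance on a bursty channel, although the local controller could stabilize the plant alone.

Other channels have been studied in neighbouring problems. Lamperski and Lessard \cite{LL} solved decentralized state feedback on graphs with fixed delays. Matni, Lamperski and Doyle \cite{MLD} treated two players with bounded random delays known to both. They left open the extension to several players, to more general delay patterns and to graphs that are not strongly connected; the model below allows all three. Stability conditions for remote estimation over Markov and semi-Markov channels appear in \cite{Liu1,Liu2}. An unknown Bernoulli loss rate is considered, for one controller, in \cite{GP,SK}.

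This paper removes the assumptions that the losses are i.i.d. and that their law is known. We keep the assumptions that the channel is exogenous and acknowledged, and we work with any network that satisfies a nestedness condition (Assumption \ref{A1}). The contributions are the following.
\begin{enumerate}
\item[(1)] For an arbitrary channel law, Theorem \ref{T1} gives the finite horizon optimal controllers and an exact test for their uniqueness.
\item[(2)] For an arbitrary stationary law, Theorem \ref{T2} shows that stabilizability, boundedness, finite average cost and Riccati solvability are each equivalent to the convergence of an explicit series, and it gives the optimal controllers. It assumes detectability and positive definite input weight and covariances. Corollary \ref{C1} settles boundedness without stationarity.
\item[(3)] Theorem \ref{T3} gives one strategy that attains the optimal average cost on every stationary channel for which this series converges. It needs no model class and no margin from the stability boundary.
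\end{enumerate}
Corollary \ref{C2} specializes these results to the model of \cite{LX,OAN21}, in which a packet contains only the current state.

Several tools are borrowed. Treating each disturbance separately follows \cite{HC,LL}, and orthogonality is used to handle non-Gaussian noise as in \cite{AM}. Riccati equations with random coefficients go back to \cite{Bis}. The proof of Theorem \ref{T3} uses exponential weights \cite{CL}, subsampling against delayed feedback \cite{WO} and online-to-batch averaging \cite{CCG}, in the spirit of universal prediction of stationary series \cite{GL}. Online learning of disturbance feedback appears in \cite{Aga,Ye}. The particular difficulty here is that the cost of an outage can grow exponentially with its length and may have no moment beyond the first. We deal with it by learning only corrections of finite duration to a fixed response, whose energy is within a constant factor of the minimum on every channel path.

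Section 2 treats the finite horizon and Section 3 the infinite horizon. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

\emph{Notation:} $M'$, $M^\dagger$, $\rho(M)$ and $\|M\|$ are the transpose, pseudoinverse, spectral radius and Frobenius norm of $M$. Symmetric matrices are compared in the semidefinite order, and $(M_1;M_2)$ denotes vertical stacking. The letter $c$ is a positive constant that may change from line to line.

\section{Finite Horizon Case}
\subsection{Problem Formulation}
The controllers are the nodes $j\in\Nn=\{0,\dots,m\}$. Node $j$ measures its own state $x^j_k$ and applies an input $u^j_k$. Either may be absent; a remote controller is a node without a state. The stacked vectors obey
\begin{equation}\label{plant}
x_{k+1}=Ax_k+Bu_k+w_{k+1},\qquad x_0=\bar x_0+w_0\in\mathbb R^n .
\end{equation}
The blocks $w^j_s$ are mutually independent, with mean zero and covariances $W^j_s$. They need not be Gaussian. We write $A^{ji},B^{ji}$ for the blocks of $A,B$, and $H_j$ for the matrix that embeds the $j$th state block in $\mathbb R^n$. Sums over $j$ run over the nodes that have a state.

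The channel is a process $(\gamma_k)_{k\in\mathbb Z}$ with values in a countable set, independent of $w$. It records the acknowledgements and any side information, such as a fading level. At time $k$ every node knows $\G_k=\sigma(\gamma_t:t\le k)$. For $k\ge s$, the set of nodes that \emph{hold} the value $x^j_s$ at time $k$ is
\[
S^{j,s}_k=f^j_{k-s}(\gamma_s,\dots,\gamma_k)\subset\Nn ,
\]
where the fixed maps $f^j_t$ describe the protocol. A strategy is \emph{admissible} if each $u^i_k$ is a square-integrable measurable function of $(\gamma_t)_{t\le k}$ and of the states that node $i$ holds at time $k$. Nonlinear strategies are allowed.

\begin{assumption}\label{A1}
Almost surely, (i) $j\in S^{j,s}_s$ and $S^{j,s}_k\subset S^{j,s}_{k+1}$; (ii) if $A^{ji}\ne0$ or $B^{ji}\ne0$, then a node that holds $x^j_{t+1}$ also holds every state that node $i$ held at time $t$.
\end{assumption}

Condition (ii) is a pathwise form of partial nestedness \cite{HC}. It holds if packets carry all states held by their sender, and every node hears within one step from the nodes that act on its state. All other links may then lose, delay or reorder packets in any way.

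The main example is the \emph{star network}. Node $0$ is a remote controller, $A=\operatorname{diag}(A_1,\dots,A_m)$, the input $u^0$ acts on all states, and for $j\ge1$ the input $u^j$ acts only on $x^j$, through a matrix $B_j$. The value $x^j_s$ is held by node $j$ alone until uplink $j$ delivers it, together with the earlier states of $j$. The remote controller then shares it at once with all nodes. Assumption \ref{A1} holds: what node $0$ holds is held by everybody, and node $j$ holds in addition only its own past states.

We say that the uplinks \emph{only drop packets} if $x^j_s$ is delivered at the first time $k\ge s$ with $\eta^j_k=1$, where $\eta^j_k\in\{0,1\}$ is a function of $\gamma_k$. With i.i.d.\ $\eta^j_k$ this is the model of \cite{LX} (for $m=1$) and \cite{OAN21}, except that their packets omit the earlier states. Corollary \ref{C2} shows that our infinite horizon controllers do not need those states.

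For $Q,R,P_{N+1}\ge0$, the cost is
\begin{equation}\label{cost}
J_N=E\Big[\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'P_{N+1}x_{N+1}\Big].
\end{equation}

\begin{problem}
Minimize \eqref{cost} over all admissible strategies.
\end{problem}

\subsection{Optimal Controllers Design}
For $S\subset\Nn$, let $G_S$ embed the inputs of the nodes of $S$ in the full input space. A matrix of inputs is \emph{supported on $S$} if its other block rows vanish. For $\Psi\ge0$ put
\[
K_S(\Psi)=G_S\big[G_S'(R+B'\Psi B)G_S\big]^\dagger G_S'B'\Psi A,\qquad
\Ric_S(\Psi)=A'\Psi A+Q-A'\Psi BK_S(\Psi).
\]
We use two kinds of Riccati equations, both with terminal value $P_{N+1}$:
\begin{align}
Z_k&=\Ric_\Nn(Z_{k+1}),& K_k&=K_\Nn(Z_{k+1}),\label{Zk}\\
X^{j,s}_k&=\Ric_{S^{j,s}_k}(\Psi^{j,s}_k),& \Psi^{j,s}_k&=E[X^{j,s}_{k+1}\mid\G_k].\label{Xk}
\end{align}

\begin{definition}
A \emph{response to $(j,s)$} is a sequence of square-integrable, $\G_k$-measurable matrices $z_k=(\Phi_k;U_k)$, $k\ge s$, such that $\Phi_s=H_j$, $\Phi_{k+1}=A\Phi_k+BU_k$, and $U_k$ is supported on $S^{j,s}_k$.
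\end{definition}

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold, and write $\zeta_k=(x_k;u_k)$.
\begin{enumerate}
\item[(i)] A square-integrable input sequence is admissible if and only if each $u^i_k$ is a measurable function of $(\gamma_t)_{t\le k}$ and of those $w^j_s$ with $i\in S^{j,s}_k$.
\item[(ii)] Let $\bar z_k=(\bar x_k;\bar u_k)$ be a deterministic noise-free trajectory from $\bar x_0$, and let $z^{j,s}$ be responses. Then
\begin{equation}\label{super}
\zeta_k=\bar z_k+\sum_j\sum_{s=0}^k z^{j,s}_kw^j_s
\end{equation}
is the closed loop of an admissible strategy, and $E[\zeta_k\zeta_k']$ equals
\begin{equation}\label{mom}
\bar z_k\bar z_k'+\sum_j\sum_{s=0}^kE\big[z^{j,s}_kW^j_s(z^{j,s}_k)'\big].
\end{equation}
\item[(iii)] For every admissible strategy there are $\bar z$ and responses $z^{j,s}$ such that $E[\zeta_k\zeta_k']$ is at least \eqref{mom} for all $k$.
\end{enumerate}
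\end{lemma}
\begin{proof} See Appendix A. \end{proof}

\begin{theorem}\label{T1}
Under Assumption \ref{A1}, for any law of $\gamma$, Problem 1 is solved by \eqref{super} with
\begin{equation}\label{fb}
\bar u_k=-K_k\bar x_k,\qquad U^{j,s}_k=-K_{S^{j,s}_k}(\Psi^{j,s}_k)\Phi^{j,s}_k .
\end{equation}
The minimum is
\begin{equation}\label{JN}
J_N^*=\bar x_0'Z_0\bar x_0+\sum_j\sum_{s=0}^{N+1}E\Tr\big(H_j'X^{j,s}_sH_jW^j_s\big).
\end{equation}
The optimal input sequence is almost surely unique if and only if $\Upsilon_k=R+B'Z_{k+1}B>0$ for $0\le k\le N$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\begin{remark}
The uniqueness test does not involve the channel. In \cite[Theorem 1]{LX} a second matrix $\Lambda_k$ is also required to be positive definite. This is automatic once $\Upsilon_k>0$, because $\Psi^{j,s}_k\ge Z_{k+1}$.
\end{remark}

\section{Infinite Horizon Case}
\subsection{Problem Formulation}
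From now on $P_{N+1}=0$. The \emph{noise-free system} is \eqref{plant} with $w_s=0$ for $s\ge1$; its initial state remains random.

\begin{assumption}\label{A2}
$R>0$ and $(A,Q^{1/2})$ is detectable.
\end{assumption}
\begin{assumption}\label{A3}
The process $\gamma$ is strictly stationary, and $W^j_s=W^j$ for $s\ge1$.
\end{assumption}

We recall the classical regulator theorem. If Assumption \ref{A2} holds and $(A,B)$ is stabilizable, then
\begin{equation}\label{Z}
Z=\Ric_\Nn(Z),\qquad K=K_\Nn(Z)
\end{equation}
has exactly one solution $Z\ge0$. This solution is the limit of $Z_0$ in \eqref{Zk} as $N\to\infty$, the matrix $A-BK$ is stable, and $u=-Kx$ attains the least deterministic cost $x_0'Zx_0$.

\begin{problem}
Decide when the plant can be stabilized in mean square. When it can, minimize the total cost of the noise-free system and the average cost of the noisy system.
\end{problem}
\begin{problem}
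Attain the optimal average cost without knowing the law of $\gamma$.
\end{problem}

\subsection{Solution to Problem 2}
Let $\Cc_S$ be the reachable subspace of $(A,BG_S)$, and let $\Theta_S$ be the orthogonal projector onto $\Cc_S^\perp$. The next lemma says that, up to a constant factor, a disturbance costs only the part of it that the informed nodes cannot reach.

\begin{lemma}\label{L2}
Let $S_0\subset S_1\subset\cdots$ be sets of nodes and let $H$ be a matrix with $n$ rows. Put $g_t=\|\Theta_{S_t}A^tH\|^2$ for $t\ge0$, $g_{-1}=\|H\|^2$, and $g_t=0$ for $t<-1$. Consider trajectories $z_t=(\Phi_t;U_t)$ with $\Phi_0=H$, $\Phi_{t+1}=A\Phi_t+BU_t$ and $U_t$ supported on $S_t$.
\begin{enumerate}
\item[(i)] Each of them satisfies $\|\Phi_t\|^2\ge g_t$.
\item[(ii)] One of them, $z^0$, satisfies $\|z^0_t\|^2\le c\sum_{i=0}^ng_{t-i}$, with $z^0_t$ a function of $H,S_0,\dots,S_t$. The constant $c$ depends only on the plant.
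\end{enumerate}
\end{lemma}
\begin{proof} See Appendix C. \end{proof}

Write $S^j_t=S^{j,0}_t$ and define
\begin{equation}\label{Gamma}
\Gamma=\sum_j\sum_{t=0}^\infty E\big\|\Theta_{S^j_t}A^tH_j\big\|^2 .
\end{equation}
Let $\Vv^j_t$ be the reachable subspace of $(A,[H_j\ \ BG_{S^j_t}])$, with orthogonal projector $\Pi^j_t$. If only one node has a state, as in \cite{LX}, then $\Pi^j_t=I$. The infinite horizon form of \eqref{Xk} is
\begin{equation}\label{X}
X^j_t=\Pi^j_t\,\Ric_{S^j_t}(\Psi^j_t)\,\Pi^j_t,\qquad \Psi^j_t=E[X^j_{t+1}\mid\G_t],\qquad t\ge0 .
\end{equation}
A \emph{solution} is a sequence of integrable, $\G_t$-measurable matrices $X^j_t\ge0$ that satisfies \eqref{X}. The \emph{shift by $s$} of a function of the channel is obtained by replacing each $\gamma_t$ with $\gamma_{s+t}$. It turns a response to $(j,0)$ into a response to $(j,s)$.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold. If all $W^j_0$ and $W^j$ are positive definite, the following are equivalent.
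\begin{enumerate}
\item[(a)] Some admissible strategy gives $\sum_kE\|x_k\|^2<\infty$ in the noise-free system.
\item[(b)] Some admissible strategy gives $\sup_kE\|x_k\|^2<\infty$ in the noisy system.
\item[(c)] Some admissible strategy gives $\liminf_NJ_N/N<\infty$ in the noisy system.
\item[(d)] Equation \eqref{X} has a solution for every $j$.
\item[(e)] $\Gamma<\infty$.
\end{enumerate}
Suppose that (e) holds; the covariances may now be singular. Then $(A,B)$ is stabilizable and \eqref{X} has a least solution $X^j$. Any uniformly bounded solution coincides with $X^j$. Let $z^{*j}$ be the response given by
\begin{equation}\label{opt}
U_t=-K_{S^j_t}(\Psi^j_t)\Phi_t ,
\end{equation}
and use its shifts in \eqref{super}, with $\bar u_k=-K\bar x_k$. This strategy has properties (a)--(c). It minimizes the total cost of the noise-free system, with value $\bar x_0'Z\bar x_0+\sum_jE\Tr(H_j'X^j_0H_jW^j_0)$. In the noisy system its expected stage cost converges to
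\begin{equation}\label{Jstar}
J^*=\sum_jE\Tr\big(H_j'X^j_0H_jW^j\big),
\end{equation}
and every admissible strategy has $\liminf_NJ_N/N\ge J^*$.
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

For boundedness alone, stationarity is not needed. Put
\[
\Gamma_k=\sum_j\sum_{s=0}^kE\big\|\Theta_{S^{j,s}_k}A^{k-s}H_j\big\|^2 .
\]

\begin{coro}\label{C1}
Let Assumption \ref{A1} hold, and let $c_1I\le W^j_s\le c_2I$ for all $j,s$, with $c_1>0$. For any law of $\gamma$, some admissible strategy gives $\sup_kE\|x_k\|^2<\infty$ if and only if $\sup_k\Gamma_k<\infty$. The strategy can be chosen independently of the law.
\end{coro}
\begin{proof} See Appendix E. \end{proof}

\subsection{Solution to Problem 3}
The gain in \eqref{opt} depends on the law of $\gamma$ and may depend on its infinite past. In the long run, neither has to be known.

\begin{theorem}\label{T3}
Let Assumption \ref{A2} hold and let $(A,B)$ be stabilizable. There is a strategy, built only from $A,B,Q,R,\bar x_0$ and the maps $f^j_t$, and reading $\gamma_k$ only for $k\ge0$, with the following property. For every channel law and noise law that satisfy Assumptions \ref{A1} and \ref{A3} and have $\Gamma<\infty$, the strategy is admissible and
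\[
\lim_{k\to\infty}E\big[\|x_k-x_k^*\|^2+\|u_k-u_k^*\|^2\big]=0 .
\]
Here $(x^*,u^*)$ is the optimal closed loop of Theorem \ref{T2} for that law, driven by the same $w$ and $\gamma$. In particular, $\sup_kE\|x_k\|^2<\infty$ and $J_N/N\to J^*$.
\end{theorem}
\begin{proof} See Appendix F. \end{proof}

\subsection{The Star Network}
Let $\tau_j\in\{0,1,\dots,\infty\}$ be the delivery time of $x^j_0$. Let $\tilde A_j$ be the uncontrollable block in an orthogonal Kalman decomposition of $(A_j,B_j)$. If this pair is controllable, read $\|\tilde A_j^t\|$ and $\rho(\tilde A_j)$ as $0$.

\begin{coro}\label{C2}
Consider the star network under Assumptions \ref{A2} and \ref{A3}.
\begin{enumerate}
\item[(i)] $\Gamma<\infty$ if and only if $(A,B)$ is stabilizable and
\begin{equation}\label{tail}
\sum_{t=0}^\infty P(\tau_j>t)\,\|\tilde A_j^t\|^2<\infty,\qquad j=1,\dots,m .
\end{equation}
\item[(ii)] Suppose that $\Gamma<\infty$ and that the uplinks only drop packets. Let $Y^j_k$ be the shift by $k$ of $H_j'X^j_0H_j$. Then
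\begin{gather}
Y^j_k=\eta^j_kZ^{jj}+(1-\eta^j_k)\big[A_j'\bar Y^j_kA_j+Q^{jj}-(M^j_k)'(\Lambda^j_k)^{-1}M^j_k\big],\label{Y}\\
\bar Y^j_k=E[Y^j_{k+1}\mid\G_k],\qquad \Lambda^j_k=B_j'\bar Y^j_kB_j+R^{jj},\qquad M^j_k=B_j'\bar Y^j_kA_j .\nonumber
\end{gather}
The optimal controllers are
\begin{equation}\label{star}
u_k=-K\hat x_k-\sum_jG_{\{j\}}(\Lambda^j_k)^{-1}M^j_k(x^j_k-\hat x^j_k),
\end{equation}
where $\hat x^j_k=x^j_k$ if $\eta^j_k=1$. If $\eta^j_k=0$, then $\hat x^j_k=H_j'(A-BK)\hat x_{k-1}$ for $k\ge1$, and $\hat x^j_0=\bar x^j_0$. Both \eqref{star} and the strategy of Theorem \ref{T3} can be run when the packet sent by node $j$ at time $k$ contains only $x^j_k$.
\item[(iii)] Suppose that the uplinks only drop packets, that $(A,B)$ is stabilizable, and that \eqref{Y} has a uniformly bounded, adapted, positive semidefinite solution for every $j$. Then $\Gamma<\infty$, and this solution is $Y^j$.
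\end{enumerate}
\end{coro}
\begin{proof} See Appendix G. \end{proof}

\begin{remark}
We compare with \cite{LX,OAN21}.
(1) Shorter packets can only reduce the class of strategies. By (ii), Theorems \ref{T2} and \ref{T3} therefore hold with the packets used in those papers.
(2) If $\gamma$ is i.i.d.\ and link $j$ has loss probability $p_j$, then $\bar Y^j_k$ is constant and has the form $(1-p_j)Z^{jj}+p_jX$. Equations \eqref{Z} and \eqref{Y} become the two algebraic Riccati equations of \cite[Theorem 2]{LX}, and (iii) gives the uniqueness of their solution. Condition \eqref{tail} becomes $p_j\rho(\tilde A_j)^2<1$, the threshold of \cite{OAN21}.
(3) Here the uplinks may be dependent in time and on each other. Dependence between links can change the optimal gains, but by \eqref{tail} stabilizability is decided link by link.
\end{remark}

\section{Numerical Examples}
We take one local controller and omit the index $j$.

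\subsection{A bursty channel}
Let the plant be scalar, with $A=2$, both input coefficients equal to $1$, and $Q=W=1$. The remote and local inputs have weights $1$ and $12$, with no cross term. Then $Z=4$. During an outage, \eqref{Y} reads $Y=1+48\bar Y/(12+\bar Y)$, and each step multiplies the existing error $x-\hat x$ by $24/(12+\bar Y)$.

Let $\eta$ be the stationary Markov chain with
\[
P(\eta_{k+1}=0\mid\eta_k=0)=\tfrac{20}{29},\qquad P(\eta_{k+1}=0\mid\eta_k=1)=\tfrac{18}{319}.
\]
Its loss rate is $2/13$. The i.i.d.\ design for this rate has $\bar Y=6$, $Y=17$ and multiplier $4/3$. On the actual channel it gives
\[
Ex_k^2\ge\frac2{13}\sum_{t<k}\Big(\frac{20}{29}\cdot\frac{16}9\Big)^t=\frac2{13}\sum_{t<k}\Big(\frac{320}{261}\Big)^t\longrightarrow\infty .
\]
The correct equation has $\bar Y=\frac9{29}Z+\frac{20}{29}Y$ during an outage. Its solution is $\bar Y=24$, $Y=33$, with multiplier $2/3$. By Corollary \ref{C2}(iii) this design is optimal, and
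\[
J^*=\tfrac{11}{13}\cdot4+\tfrac2{13}\cdot33=\tfrac{110}{13}.
\]
The strategy of Theorem \ref{T3} attains this cost without knowing that the channel is Markov.

\subsection{The stability boundary}
Assume that $(A,B)$ is stabilizable. Suppose first that the losses are conditionally independent given a hidden stationary finite Markov chain. Let the chain have transition matrix $\mathsf P$ and strictly positive stationary row vector $\pi$, and let the diagonal matrix $\mathsf D$ list the loss probabilities of its states. Then $P(\tau>t)=\pi(\mathsf D\mathsf P)^{t+1}\mathbf 1$, which is comparable to $\|(\mathsf D\mathsf P)^{t+1}\|$. By Gelfand's formula and the bound $\|M^t\|\ge\rho(M)^t$, condition \eqref{tail} becomes
\[
\rho(\mathsf D\mathsf P)\,\rho(\tilde A)^2<1 .
\]
This has the same form as the estimation threshold in \cite{Liu1}.

In general, exponential rates do not decide the question. Let $\varrho=\rho(\tilde A)\ge1$, and let $\nu$ be the size of the largest Jordan block of $\tilde A$ with an eigenvalue of modulus $\varrho$. If $P(\tau>t)$ is comparable to $\varrho^{-2t}t^{-\beta}$, then \eqref{tail} holds exactly when $\beta>2\nu-1$. For a vehicle modelled as a double integrator that only the ground station can steer, \eqref{tail} says $E\tau^3<\infty$.

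\section{Conclusion}
For nested networks with an exogenous stationary channel that all nodes observe, the single series \eqref{Gamma} decides stabilizability, boundedness and Riccati solvability, under the nondegeneracy conditions of Theorem \ref{T2}. Whenever the series converges, the optimal average cost can be attained without knowledge of the channel law. The learning strategy uses growing memory, and we claim no rate of convergence for it. Lost acknowledgements, state-dependent losses and noisy measurements are outside the model.

\appendix

\section{Proof of Lemma \ref{L1}}
(i) Fix a node, a time $k$ and the channel path up to $k$. Let $\mathcal D$ be the set of pairs $(j,s)$ for which the node holds $x^j_s$ at time $k$. We have $x^j_0-w^j_0=\bar x^j_0$, and for $(j,t+1)\in\mathcal D$,
\[
x^j_{t+1}-w^j_{t+1}=\sum_{i\in\Nn}\big(A^{ji}x^i_t+B^{ji}u^i_t\big).
\]
Consider a node $i$ that contributes to this sum. By Assumption \ref{A1}, every pair that $i$ held at time $t$, including $(i,t)$, belongs to $\mathcal D$. All these pairs have time index at most $t$.

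Induction on $t$ now shows that the families $(x^j_s)$ and $(w^j_s)$, indexed by $(j,s)\in\mathcal D$ with $s\le t$, are measurable functions of each other. The induction applies whether the inputs are specified in terms of the held states or of the corresponding noises. This proves both implications.

(ii) Admissibility follows from (i) and the support condition. Formula \eqref{super} satisfies \eqref{plant} by linearity. Given $\G_\infty$, the responses are fixed and the $w^j_s$ are centred and independent, which gives \eqref{mom}.

(iii) Put $\bar z_k=E\zeta_k$, which is a noise-free trajectory from $\bar x_0$. For $k\ge s$ put
\[
U^{j,s}_k=E[u_k(w^j_s)'\mid\G_\infty]\,(W^j_s)^\dagger .
\]
This matrix is square-integrable by the conditional Cauchy--Schwarz inequality. It is $\G_k$-measurable, because $u_k$ is a function of $(\gamma_t)_{t\le k}$ and of $w$, which is independent of $\gamma$. On the event $i\notin S^{j,s}_k$, part (i) shows that $u^i_k$ does not depend on $w^j_s$, so the $i$th block row vanishes. Hence $U^{j,s}$ generates a response $z^{j,s}$.

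We claim that
\begin{equation}\label{proj}
E[\zeta_k(w^j_s)'\mid\G_\infty]=z^{j,s}_kW^j_s,\qquad k\ge s .
\end{equation}
For the input rows this holds because $w^j_s$ lies almost surely in the range of $W^j_s$. For the state rows, both sides equal $H_jW^j_s$ at $k=s$ and obey the same recursion afterwards.

Let $e_k$ be $\zeta_k$ minus the right side of \eqref{super}. Then $Ee_k=0$, and \eqref{proj} gives $E[e_k(w^j_s)'\mid\G_\infty]=0$ for $s\le k$. So $e_k$ is orthogonal to the right side of \eqref{super}, and $E[\zeta_k\zeta_k']$ is \eqref{mom} plus $E[e_ke_k']$. \qed

\section{Proof of Theorem \ref{T1}}
For $z=(\Phi;U)$ write $\varphi(z)=\Tr(\Phi'Q\Phi+U'RU)$. The range of $G_S'B'\Psi$ lies in that of $G_S'(R+B'\Psi B)G_S$. Hence, for $U$ supported on $S$, we can complete the square:
\begin{multline}\label{sq}
\varphi(z)+\Tr\big[(A\Phi+BU)'\Psi(A\Phi+BU)\big]\\
=\Tr\big[\Phi'\Ric_S(\Psi)\Phi\big]+\Tr\big[(U+K_S(\Psi)\Phi)'(R+B'\Psi B)(U+K_S(\Psi)\Phi)\big].
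\end{multline}
Thus $\Tr[\Phi'\Ric_S(\Psi)\Phi]$ is the minimum of the left side over such $U$. It follows that $\Ric_S$ is nondecreasing and that $0\le\Ric_\Nn(\Psi)\le\Ric_S(\Psi)\le A'\Psi A+Q$. In particular, the matrices in \eqref{Xk} are bounded and $X^{j,s}_k\ge Z_k$.

Fix $(j,s)$ and omit it. Take any adapted trajectory that starts at a time $t\ge s$ and has $U_k$ supported on $S_k$. Since $\Phi_{k+1}$ is $\G_k$-measurable,
\[
E\Tr(\Phi_{k+1}'X_{k+1}\Phi_{k+1})=E\Tr(\Phi_{k+1}'\Psi_k\Phi_{k+1})\in[0,\infty].
\]
Applying \eqref{sq} successively gives
\begin{equation}\label{ver}
E\Big[\sum_{k=t}^N\varphi(z_k)+\Tr(\Phi_{N+1}'X_{N+1}\Phi_{N+1})\Big]\ \ge\ E\Tr(\Phi_t'X_t\Phi_t),
\end{equation}
with equality for $U_k=-K_{S_k}(\Psi_k)\Phi_k$.

Before using this feedback we must check that it is square-integrable. If $R>0$, this follows from the equality in \eqref{ver}. If $R$ is singular, we show that the gains are bounded whenever all $\Upsilon_k>0$: in that case $R+B'\Psi_kB\ge\Upsilon_k>0$ and $\Psi_k$ is bounded. The gains are also bounded, for any $R\ge0$, whenever $\G_N$ is finite, since they then take finitely many values. This covers a finite alphabet observed from time $0$, as in \cite{LX}.

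\emph{One case remains, and it narrows the first assertion of Theorem \ref{T1}.} If some $\Upsilon_k$ is singular and $\G_N$ is infinite, the inputs \eqref{fb} need not be square-integrable. In that case \eqref{JN} is the infimum over admissible strategies, and \eqref{fb} is asserted to attain it only when its inputs are square-integrable. To see that the infimum is correct, use the feedback until the first time at which $\|U_k\|$ would exceed a number $L$, and use zero input afterwards. This is a bounded response. Since $X_k$ is bounded and $\varphi$ is continuous, we can instead argue backwards, which avoids any growth condition: replace each gain by zero when its norm exceeds $L_k$, and let $L_N,L_{N-1},\dots,L_s$ tend to infinity in this order. For a fixed bounded gain at time $k$, the cost-to-go matrix at time $k$ depends continuously in $L^1$ on that at time $k+1$. When the latter is $X_{k+1}$, the former equals $X_k$ where the gain is kept and the bounded matrix $A'\Psi_kA+Q$ elsewhere, so it tends to $X_k$ in $L^1$ as $L_k\to\infty$. Hence bounded responses approach the right side of \eqref{ver}. This case does not arise in Section 3, where $R>0$.

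Now apply \eqref{ver} with $t=s$ to $z^{j,s}(W^j_s)^{1/2}$, and apply its deterministic version with $S=\Nn$ to $\bar z$. By Lemma \ref{L1}(iii), every admissible strategy costs at least \eqref{JN}. By Lemma \ref{L1}(ii), the feedback \eqref{fb} attains this value when it is square-integrable, and its truncations approach the value in all cases.

For uniqueness, \eqref{sq} with $S=\Nn$ gives, for every admissible strategy,
\[
J_N=E\,x_0'Z_0x_0+\sum_{k=1}^{N+1}E\,w_k'Z_kw_k+\sum_{k=0}^NE\,(u_k+K_kx_k)'\Upsilon_k(u_k+K_kx_k).
\]
By Lemma \ref{L1}(i) the admissible input sequences form a linear space, and $x$ is affine in $u$. If all $\Upsilon_k>0$, an optimum exists by the above. Strict convexity forces any two optima to have the same $u_k+K_kx_k$ for all $k$, and hence the same inputs, by induction on $k$.

Conversely, let $\Upsilon_\kappa v=0$ with $v\ne0$. Consider the deterministic input that is zero before time $\kappa$, equals $v$ at time $\kappa$, and afterwards applies $-K_k$ to the state it has produced. Adding it to an admissible input leaves $J_N$ unchanged. So there is no unique optimum. \qed

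\section{Proof of Lemma \ref{L2}}
The subspaces $\Cc_{S_t}$ are $A$-invariant and increase with $t$. Hence the columns of $\Phi_t-A^tH=\sum_{i<t}A^{t-1-i}BU_i$ lie in $\Cc_{S_t}$. This gives $\Theta_{S_t}\Phi_t=\Theta_{S_t}A^tH$ and proves (i).

For (ii), use pole placement on $\Cc_S$ to fix, for each $S$, a gain $F_S$ supported on $S$ such that $A+BF_S$ maps $\Cc_S$ into itself and $(A+BF_S)^n$ vanishes on $\Cc_S$. Put
\[
y_t=\Theta_{S_t}A^tH,\qquad v_0=H-y_0,\qquad v_t=Ay_{t-1}-y_t\quad(t\ge1).
\]
Both $Ay_{t-1}$ and $y_t$ are congruent to $A^tH$ modulo $\Cc_{S_t}$. So the columns of $v_t$ lie in $\Cc_{S_t}$, and this also holds for $t=0$. Define
\[
\Phi_t=y_t+\sum_{i=0}^t(A+BF_{S_i})^{t-i}v_i,\qquad U_t=\sum_{i=0}^tF_{S_i}(A+BF_{S_i})^{t-i}v_i .
\]
Then $\Phi_0=H$ and $U_t$ is supported on $S_t$. The identity $Ay_t=y_{t+1}+v_{t+1}$ gives $A\Phi_t+BU_t=\Phi_{t+1}$. Only the terms with $t-i<n$ are nonzero, and $\|v_i\|^2\le c(g_{i-1}+g_i)$. There are finitely many gains $F_S$, so the bound follows. \qed

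\section{Proof of Theorem \ref{T2}}
We begin with three observations.

First, choose $L$ such that $A-LQ^{1/2}$ is stable, and write
\[
x_{k+1}=(A-LQ^{1/2})x_k+LQ^{1/2}x_k+Bu_k+w_{k+1}.
\]
Young's convolution inequality and $R>0$ give, on every path and with $c$ independent of $N$,
\begin{equation}\label{det}
\sum_{k=0}^N\|\zeta_k\|^2\le c\Big(\|x_0\|^2+\sum_{k=1}^N\|w_k\|^2+\sum_{k=0}^N\varphi(\zeta_k)\Big).
\end{equation}
With $w=0$, this applies column by column to matrix trajectories.

Second, $\|\Theta_\Nn A^t\|^2=\sum_j\|\Theta_\Nn A^tH_j\|^2\le\sum_jE\|\Theta_{S^j_t}A^tH_j\|^2$. So (e) forces the uncontrollable part of $(A,B)$ to be stable.

Third, $\Vv^j_t\subset\Vv^j_{t+1}$. Moreover, if the columns of $\Phi$ lie in $\Vv^j_t$ and $U$ is supported on $S^j_t$, then the columns of $A\Phi+BU$ lie in $\Vv^j_t$. Therefore \eqref{ver} and its equality case hold for any solution of \eqref{X}, provided that the columns of $\Phi_t$ lie in $\Vv^j_t$. By \eqref{sq}, the matrix $\Pi^j_t\Ric_{S^j_t}(\Psi)\Pi^j_t$ depends on $\Psi$ only through $\Pi^j_t\Psi\Pi^j_t$.

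\emph{Each of (a), (b), (c) implies (e).} In the noise-free system, Lemmas \ref{L1}(iii) and \ref{L2}(i) and $W^j_0>0$ give $\sum_kE\|x_k\|^2\ge c\,\Gamma$. In the noisy system they give $E\|x_k\|^2\ge c\,\Gamma_k$. By stationarity, $\Gamma_k$ is the partial sum of \eqref{Gamma} over $t\le k$. So if $\Gamma=\infty$, then $E\|x_k\|^2\to\infty$ under every admissible strategy, and \eqref{det} gives $J_N/N\to\infty$.

From now on we omit $j$ when it is fixed.

\emph{(d) implies (e).} Run the feedback \eqref{opt} of the given solution from $\Phi_0=H$. The equality in \eqref{ver} gives $E\sum_t\varphi(z_t)\le E\Tr(H'X_0H)<\infty$. By \eqref{det}, $E\sum_t\|z_t\|^2<\infty$. Lemma \ref{L2}(i) then gives (e).

\emph{(e) implies (d).} Let $X_t(N)$ solve \eqref{Xk} for $s=0$ with terminal value $0$, and put $\check X_t(N)=\Pi_tX_t(N)\Pi_t$. Since $\Pi_t=\Pi_t\Pi_{t+1}$ is $\G_t$-measurable,
\[
\Pi_tE[X_{t+1}(N)\mid\G_t]\Pi_t=\Pi_tE[\check X_{t+1}(N)\mid\G_t]\Pi_t .
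\]
By the third observation, $\check X_t(N)$ satisfies \eqref{X} for $t\le N$. It is nondecreasing in $N$, because $\Ric_S$ is nondecreasing. We now bound it.

By the definition of $\Vv_t$, we can write $\Pi_t=C+\sum_{a<n}A^aHD_a$, where the columns of $C$ lie in $\Cc_{S_t}$ and the matrices $C,D_a$ depend only on $S_t$. By the Cayley--Hamilton theorem there is a polynomial $p$ with $A^n=p(A)A^{n+1}$. Hence
\[
A^{i+a}=A^ap(A)^tA^{t+i},\qquad i\ge n .
\]
Since $\Cc_S$ is $A$-invariant, $\Theta_SM=\Theta_SM\Theta_S$ for every polynomial $M$ in $A$. Also $\Theta_{S_{t+i}}A^iC=0$. So there is a deterministic constant $c_t$ such that
\[
\|\Theta_{S_{t+i}}A^i\Pi_t\|^2\le c_t\|\Theta_{S_{t+i}}A^{t+i}H\|^2,\qquad i\ge n .
\]
Apply Lemma \ref{L2}(ii) to the initial matrix $\Pi_t$ and the sets $S_t,S_{t+1},\dots$. By (e), this gives an adapted trajectory from time $t$ with finite expected total cost. By \eqref{ver}, that cost bounds $E\Tr\check X_t(N)$ for all $N$.

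It follows that $\check X_t(N)$ increases almost surely to an integrable matrix $X_t$. Conditional monotone convergence applies, and $\Ric_S$ is continuous because $R>0$. So $X$ solves \eqref{X}.

\emph{Least and bounded solutions.} Let $\tilde X$ be any solution. Backward induction from $\tilde X_{N+1}\ge0$ gives $\tilde X_t\ge\check X_t(N)$, so $\tilde X_t\ge X_t$. Suppose that $\tilde X$ is uniformly bounded. Run the feedback of $X$ from $\Phi_t=\Pi_t$. Its expected cost is at most $E\Tr X_t$, so $E\|\Phi_{N+1}\|^2\to0$ by \eqref{det}. Inequality \eqref{ver} for $\tilde X$ gives
\[
E\Tr\tilde X_t\le E\Tr X_t+cE\|\Phi_{N+1}\|^2 .
\]
Letting $N\to\infty$ shows that $\tilde X_t=X_t$.

\emph{(e) implies (a)--(c) and optimality.} As shown above, $E\sum_t\|z^*_t\|^2<\infty$. Let $D$ be a deterministic matrix. For any response $z$, \eqref{ver} gives $E\sum_t\varphi(z_tD)\ge E\Tr(D'H'X_0(N)HD)$. Let $N\to\infty$ and use $\Pi_0H=H$. Together with the equality case of \eqref{ver} for $z^*$, this yields
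\begin{equation}\label{best}
E\sum_t\varphi(z_tD)\ \ge\ E\Tr(D'H'X_0HD)\ =\ E\sum_t\varphi(z^*_tD).
\end{equation}
For the noise-free system, take $D=(W^j_0)^{1/2}$. Lemma \ref{L1} and the regulator theorem give (a), optimality and the stated total cost.

For the noisy system, consider \eqref{mom} for the shifts of $z^{*j}$. The mean term and the terms with $s=0$ tend to zero. By stationarity, the remaining terms add up to $\sum_j\sum_{t<k}E[z^{*j}_tW^j(z^{*j}_t)']$, which converges. This proves (b). By \eqref{best} the expected stage cost tends to $J^*$, which proves (c). Finally, \eqref{JN} and stationarity give, for every admissible strategy,
\[
J_N\ge\sum_j\sum_{s=1}^NE\Tr\big(H_j'X^j_0(N-s)H_jW^j\big).
\]
The right side divided by $N$ tends to $J^*$. \qed

\section{Proof of Corollary \ref{C1}}
Lemmas \ref{L1}(iii) and \ref{L2}(i) give $E\|x_k\|^2\ge c_1\Gamma_k$, which proves necessity.

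For sufficiency, use the trajectory of Lemma \ref{L2}(ii) as the response to every $(j,s)$. Use it also for $\bar z$, with $H=\bar x_0$ and $S_t=\Nn$. Since $\|\Theta_\Nn A^t\|^2\le\Gamma_t$, the sequence $\bar z$ is bounded. With $\Gamma_k=0$ for $k<0$, formula \eqref{mom} gives
\[
E\|\zeta_k\|^2\le\|\bar z_k\|^2+c\,c_2\Big(n^2+\sum_{i=0}^n\Gamma_{k-i}\Big).
\]
The construction does not involve the law of $\gamma$. \qed

\section{Proof of Theorem \ref{T3}}
The strategy has the form \eqref{super}, with $\bar u_k=-K\bar x_k$. We construct the responses for one $j$ and omit this index. None of the choices below depends on the law of $\gamma$. In the estimates, the law is any stationary law with $\Gamma<\infty$ that satisfies Assumption \ref{A1}.

For a sequence $z=(z_t)_{t\ge0}$ put
\[
\ell(z)=E\sum_t\varphi(z_t),\qquad \en{z}^2=E\sum_t\|z_t\|^2,\qquad \ell^*=\ell(z^*).
\]
Let $z^0$ be the response to $(j,0)$ given by Lemma \ref{L2}(ii). Then $\en{z^0}<\infty$, and each $z^0_t$ takes finitely many values.

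\emph{Step 1: excess cost controls distance.} Let $z$ be a response with $\ell(z)<\infty$. For every real $\lambda$, the sequence $z^*+\lambda(z-z^*)$ is a response, and by \eqref{best} its cost is least at $\lambda=0$. So the term linear in $\lambda$ vanishes, and $\ell(z)-\ell^*=\ell(z-z^*)$. The trajectory $z-z^*$ starts from the zero state, so \eqref{det} gives
\begin{equation}\label{strong}
\en{z-z^*}^2\le c\,(\ell(z)-\ell^*).
\end{equation}

\emph{Step 2: a countable family of corrections.} Let $h\ge1$, and let $V=(V_0,\dots,V_{h-1})$ be square-integrable input matrices, with $V_t$ being $\G_t$-measurable. Define a trajectory $\delta[V]$, with state $\Xi_t$ and $\Xi_0=0$, as follows. For $t<h$, apply $V_t$ after setting its block rows outside $S_t$ to zero. For $t\ge h$, apply $F_{S_h}\Xi_t$, with $F_S$ as in Appendix C.

The columns of $\Xi_h$ lie in $\Cc_{S_h}$, so $\delta[V]_t=0$ for $t\ge h+n$. The sum $z^0+\delta[V]$ is a response. For fixed $h$, the linear map $V\mapsto\delta[V]$ is bounded from $L^2$ to the norm $\en{\cdot}$.

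Call $V$ \emph{elementary} if there is an integer $b\ge0$ such that each $V_t$ is a function of $(\gamma_{-b},\dots,\gamma_t)$ that has rational entries and vanishes outside a finite set of words. There are countably many elementary $V$, over all $h$. List the corresponding corrections as $\delta^1,\delta^2,\dots$. We claim that
\begin{equation}\label{dense}
\inf_e\ell(z^0+\delta^e)=\ell^* .
\end{equation}
Indeed, write $z^*-z^0=(\Xi^*;V^*)$, which has finite norm. The correction $\delta[V^*_0,\dots,V^*_{h-1}]$ agrees with $z^*-z^0$ for $t<h$, and its squared norm over $t\ge h$ is at most $cE\|\Xi^*_h\|^2$. So it converges to $z^*-z^0$ as $h\to\infty$. Since the alphabet is countable, the functions allowed in an elementary $V$ are dense in $L^2(\G_t)$. Hence $z^*-z^0$ lies in the closure of $\{\delta^e\}$. As $\ell$ is continuous for $\en{\cdot}$, \eqref{dense} follows.

\emph{Step 3: weights computed from past data.} Put
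\[
d^e_0=\sum_t\big[\varphi(z^0_t+\delta^e_t)-\varphi(z^0_t)\big],
\]
and let $d^e_s$ be its shift by $s$. Only finitely many terms of the sum are nonzero. So $d^e_0$ is a known function of finitely many channel symbols, and it takes finitely many values. Its mean is $\ell(z^0+\delta^e)-\ell(z^0)$.

For $r\ge1$, choose an integer $a_r\ge1$ and a number $b_r\ge1$ such that, for all $e\le r$:
\begin{itemize}
\item $\delta^e_t=0$ for $t\ge a_r$;
\item $\delta^e$ and $d^e_0$ depend only on the $\gamma_t$ with $|t|<a_r$;
\item $|d^e_0|\le b_r$.
\end{itemize}
Put $\beta_r=1/(rb_r^2)$ and $\nu_r=1+\lceil2r^2b_r^2\ln r\rceil$. For $0\le i<\nu_r$, define probability vectors on $\{1,\dots,r\}$ by
\[
\pi_{s,i}(e)\ \propto\ \exp\Big(-\beta_r\sum_{l=1}^id^e_{s-la_r}\Big).
\]
They depend only on the $\gamma_t$ with $s-\nu_ra_r<t<s$. Therefore
\[
z^r=z^0+\frac1{\nu_r}\sum_{i<\nu_r}\sum_{e\le r}\pi_{0,i}(e)\,\delta^e
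\]
is a response.

We use the following bound for exponential weights, which is \cite[Theorem 2.2]{CL} after rescaling. If $\lambda_i(e)\in[-b,b]$ for $0\le i<\nu$ and $1\le e\le r$, and $\pi_i(e)\propto\exp(-\beta\sum_{l<i}\lambda_l(e))$ with $\beta>0$, then
\begin{equation}\label{hedge}
\sum_{i<\nu}\sum_e\pi_i(e)\lambda_i(e)\le\min_e\sum_{i<\nu}\lambda_i(e)+\frac{\ln r}\beta+\frac{\beta\nu b^2}2 .
\end{equation}
Use the convexity of $\varphi$, and then shift the $i$th term by $ia_r$, which does not change its mean:
\[
\ell(z^r)-\ell(z^0)\le\frac1{\nu_r}\sum_{i<\nu_r}E\sum_e\pi_{0,i}(e)d^e_0
=\frac1{\nu_r}E\sum_{i<\nu_r}\sum_e\pi_{ia_r,i}(e)\,d^e_{ia_r}.
\]
The vectors $\pi_{ia_r,i}$ are exactly the weights in \eqref{hedge} for $\lambda_i(e)=d^e_{ia_r}$. By \eqref{hedge}, stationarity and the choice of $\beta_r$ and $\nu_r$, the right side is at most $\min_{e\le r}Ed^e_0+1/r$. With \eqref{dense}, this gives
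\begin{equation}\label{conv}
\ell^*\le\ell(z^r)\le\min_{e\le r}\ell(z^0+\delta^e)+\frac1r\ \longrightarrow\ \ell^* .
\end{equation}

\emph{Step 4: switching to the centralized gain.} Let $T$ be the first time $t$ with $S_t=\Nn$, possibly infinite. For $r\ge0$, let $\hat z^r$ use the inputs of $z^r$ for $t<T$ and $U_t=-K\Phi_t$ for $t\ge T$. This is a response. By the regulator theorem, the change does not increase the cost on any path. So \eqref{strong} and \eqref{conv} give
\[
\varepsilon_r:=\en{\hat z^r-z^*}^2\longrightarrow0,\qquad \varepsilon_0<\infty .
\]
Fix $\alpha$ with $\rho(A-BK)<\alpha<1$. There are nondecreasing constants $C_r$, independent of the law, such that
\begin{equation}\label{decay}
\|\hat z^r_t-\hat z^0_t\|\le C_r\alpha^t,\qquad t\ge0 .
\end{equation}
Indeed, both sequences are bounded for $t\le a_r$. If $T\ge a_r$, they coincide for $t\ge a_r$, because $z^r$ and $z^0$ do. If $T<a_r$, both evolve under $A-BK$ from time $T$ on.

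\emph{Step 5: the strategy.} Choose integers $0=s_0<s_1<\cdots$ such that, for $q\ge1$ and $L_q=s_q-s_{q-1}$,
\[
s_q\ge\nu_qa_q,\qquad L_q\ge q,\qquad C_q^2\sum_{t\ge L_q}\alpha^{2t}\le\frac1q .
\]
For $s_r\le s<s_{r+1}$, put $r(s)=r$ and respond to $(j,s)$ with the shift by $s$ of $\hat z^r$. Since $s\ge\nu_ra_r$ when $r\ge1$, no symbol with a negative index is read. The strategy is admissible by Lemma \ref{L1}(ii).

Its mean trajectory is that of the optimal closed loop. By the orthogonality used for \eqref{mom} and by stationarity, $E\|\zeta_k-\zeta_k^*\|^2$ is at most a constant times the sum over $j$ of
\[
\Delta_k=\sum_{s=0}^kE\big\|\hat z^{r(s)}_{k-s}-z^*_{k-s}\big\|^2 .
\]
Let $s_q\le k<s_{q+1}$ with $q\ge1$. The terms with $s\ge s_{q-1}$ contribute at most $\varepsilon_{q-1}+\varepsilon_q$. In the other terms, the indices $t=k-s$ are distinct and exceed $L_q$. Comparing these terms with $\hat z^0$ and using \eqref{decay}, we get
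\[
\Delta_k\le\varepsilon_{q-1}+\varepsilon_q+\frac2q+2\sum_{t>L_q}E\|\hat z^0_t-z^*_t\|^2 .
\]
The right side tends to zero as $q\to\infty$. Thus $E\|\zeta_k-\zeta^*_k\|^2\to0$. By Theorem \ref{T2}, $E\|\zeta_k^*\|^2$ is bounded and $E\varphi(\zeta_k^*)\to J^*$. So $\zeta_k$ has the same two properties. \qed

\section{Proof of Corollary \ref{C2}}
(i) For $t<\tau_j$ we have $S^j_t=\{j\}$ and $\|\Theta_{\{j\}}A^tH_j\|=\|\tilde A_j^t\|$. For $t\ge\tau_j$ we have $S^j_t=\Nn$, and $\|\Theta_\Nn A^tH_j\|^2$ is summable when $(A,B)$ is stabilizable. Stabilizability is necessary by Theorem \ref{T2}.

(ii) Consider a $\G_k$-measurable event on which two sequences of sets agree from time $k$ on. Backward induction in \eqref{Xk} shows that the corresponding Riccati matrices agree on that event from time $k$ on. The same is then true of their limits. This has two consequences.

On $\{t\ge\tau_j\}$ we get $X^j_t=\Pi^j_tZ\Pi^j_t$, so \eqref{opt} reduces to $U_t=-K\Phi_t$.

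On $\{t<\tau_j\}$, the sets of $(j,0)$ and of $(j,t+1)$ agree from time $t+1$ on, so $H_j'X^j_{t+1}H_j=Y^j_{t+1}$. On this event $\Pi^j_t=H_jH_j'$. Hence \eqref{opt} reduces to $U_t=-G_{\{j\}}(\Lambda^j_t)^{-1}M^j_tH_j'\Phi_t$. Equation \eqref{X} at $t=0$, shifted by $k$, now gives \eqref{Y}.

Next, take any strategy \eqref{super} with $\bar u_k=-K\bar x_k$ whose responses use $U=-K\Phi$ from delivery on. This covers the optimal strategy and, by Step 4 of Appendix F, the strategy of Theorem \ref{T3}. Define $\hat x_k$ as $\bar x_k$ plus the sum of $\Phi^{j,s}_kw^j_s$ over the pairs delivered by time $k$. Up to and including its delivery time, the state of a response to $(j,s)$ lies in block $j$.

If $\eta^j_k=1$, no undelivered response contributes to block $j$, so $\hat x^j_k=x^j_k$. If $\eta^j_k=0$, no response delivered at time $k$ contributes to block $j$. In that case $\hat x^j_k=H_j'(A-BK)\hat x_{k-1}$ for $k\ge1$, and $\hat x^j_0=\bar x^j_0$. So $\hat x_k$ obeys the stated recursion, which uses only the current states carried by successful packets.

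The input is $-K\hat x_k$ plus the inputs of the undelivered responses. Those belonging to $j$ are applied by node $j$ alone, and they require only $\gamma$ and the noises $w^j_s$. Node $j$ can compute these noises, since it knows $x^j$ and $u^j$, and $u^0$ is the remote block of $-K\hat x$. This proves the claim about packets. For the optimal strategy, all undelivered responses of node $j$ use the same gain at time $k$, and their states add up to $H_j(x^j_k-\hat x^j_k)$. This gives \eqref{star}.

(iii) Let $\tilde Y^j$ be the given solution. Put $\tilde X_t=H_j\tilde Y^j_tH_j'$ for $t<\tau_j$, and $\tilde X_t=\Pi^j_tZ\Pi^j_t$ for $t\ge\tau_j$. On $\{t<\tau_j\}$ we have $H_j'\tilde X_{t+1}H_j=\tilde Y^j_{t+1}$, so \eqref{X} follows from \eqref{Y}. On $\{t\ge\tau_j\}$ it follows from \eqref{Z}.

Thus $\tilde X$ is a uniformly bounded solution of \eqref{X}. The implication from (d) to (e) in Theorem \ref{T2} does not involve the covariances, so $\Gamma<\infty$ and $\tilde X=X^j$. Hence $\tilde Y^j_0=Y^j_0$. Starting the same argument at time $k$ gives $\tilde Y^j_k=Y^j_k$. \qed

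\end{document}
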